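# Finite Optimal Width by Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the incoming or outgoing weights of each unit carry an $\ell_p$ penalty, the training objective of a neural network has a global minimum even if the layer widths are unrestricted. The proof of this theorem by Philipp & Carbonell (2017) analyzes stationary points and needs additional machinery for nonlinearities such as ReLU. In this paper, we give a short proof that uses no optimality conditions: a sufficiently wide layer contains a unit whose removal saves at least as much penalty as it adds error. The argument treats both regularizers at once, holds under weaker hypotheses and yields an explicit bound on the width.

## 1 Introduction

Optimizing the size of a neural network together with its weights raises a question of existence. For fixed widths, a continuous, non-negative error plus a norm penalty has a minimum by compactness. Once the widths vary, compactness is lost, and each network might be beaten by a wider one. Philipp & Carbonell (2017) proved that this does not happen under their *fan-in* and *fan-out* regularizers. They bound activations and backpropagated gradients at local minima and derive a bound on the widths from first-order optimality.

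That route has two costs. (A) The nonlinearities need not be differentiable, so the argument is carried out for the smooth case and then again with directional derivatives and families of linearized networks. (B) Activations and gradients exchange roles between the two regularizers, so each regularizer needs its own sequence of inductions. We avoid both costs by comparing a network directly with the same network minus one unit, and by measuring every vector and matrix in the norm that defines the regularizer. The main tools that remain are Hölder's inequality and the extreme value theorem.

Section 2 states the theorem and section 3 explains the argument. Section 4 discusses related work and section 5 concludes. The complete proof, which consists of two short lemmas and a comparison, is in section 6.1.

## 2 Nonparametric neural networks

Fix a depth $L$, an input dimension $d_0$ and an output dimension $d_L$. A *network* $(\mathbf d,\mathbf W)$ consists of positive integer hidden widths $d_1,\dots,d_{L-1}$ and matrices $W_l\in\mathbb R^{d_{l-1}\times d_l}$, $1\le l\le L$. On a row vector $x$, it computes

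$$x_0=x,\qquad z_l=x_{l-1}W_l,\qquad x_l=\sigma_l(z_l),\qquad f(\mathbf W,x)=x_L,$$

where the nonlinearities $\sigma_l$ act entrywise. The *fan-in* of unit $j$ in hidden layer $l$ is the column $W_l(\cdot,j)$, and its *fan-out* is the row $W_{l+1}(j,\cdot)$. For a dataset $D$ and an error function $e$, the objective is

$$E(\mathbf d,\mathbf W)=\frac1{|D|}\sum_{(x,y)\in D}e(f(\mathbf W,x),y)+\lambda\sum_{l=1}^L\|W_l\|,\tag{1}$$

where the matrix norm is one of

$$\|A\|_{in}=\sum_j\|A(\cdot,j)\|_p,\qquad\qquad \|A\|_{out}=\sum_i\|A(i,\cdot)\|_p=\|A^T\|_{in}.\tag{2}$$

These two choices give the fan-in and the fan-out regularizer respectively.

**Theorem 1** (Philipp & Carbonell, 2017). *For either regularizer, any $\lambda>0$ and any $1\le p<\infty$, some network minimizes $E$ over all widths and weights.*

The conditions on $\sigma_l$ and $e$ are given with the formal statement in section 6.1.

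## 3 Pruning nonparametric networks

### 3.1 Removing one unit

A network that does at least as well as the zero network has bounded penalty, say $\|W_l\|\le R$ for all $l$. Consider the fan-in regularizer and a unit with fan-in $u$ and fan-out $v$ in a layer of width $d$.

Removing the unit saves at least $\lambda\|u\|$ in penalty. It adds at most $C\|u\|\|v\|$ in error, where $C$ is independent of the widths because the norm is submultiplicative. So the unit can be removed whenever $\|v\|\le\lambda/C$. By Hölder's inequality, some unit in the layer has $\|v\|\le Rd^{-1/p}$. Hence widths above $\max\{1,(CR/\lambda)^p\}$ are never needed, and compactness applies. Transposition gives the fan-out case.

### 3.2 Dependence on the data

A common way to bound widths is Carathéodory's theorem, which eliminates linear dependencies among the contributions of the units on the dataset. This suits the fan-out regularizer, because the penalty is linear under non-negative rescaling of the individual fan-outs. The resulting bounds depend only on $|D|$, $L$, $d_0$ and $d_L$. However, no bound of that kind holds in the generality of theorem 1. The following proposition, proved in section 6.2, shows this. It plays no part in the proof of the theorem.

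**Proposition 1.** *Take one hidden layer of $\tanh$ units, a linear scalar output, squared error, the single datapoint $(1,y)$ and the fan-in regularizer with $\lambda=1$ and $1<p<\infty$. The smallest width of a global minimizer tends to infinity as $y\to\infty$.*

## 4 Further background

The closest work is that of Philipp & Carbonell (2017), whose proof is the only earlier one of the full theorem known to us. We take three ideas from it: the penalty bounds the activations independently of the widths, Hölder's inequality limits the number of units with large fan-out, and the two regularizers mirror each other. We do not use their lemmas. Our proof has no counterpart to their gradient bounds, stationarity equations, linearized networks, induction on widths or limiting sequence of minimizers. Their general width bound gains one exponential per layer, whereas ours is a single expression for all layers.

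The estimates we use are of a standard kind. Submultiplicativity of mixed norms is classical (see e.g. Ostrowski, 1955), and Neyshabur et al. (2015) use such norms to control capacity independently of width. Layer-by-layer perturbation bounds appear in Neyshabur et al. (2018) and, for pruning, in Dong et al. (2017). Pruning according to the estimated increase in error goes back at least to LeCun et al. (1990). Our contribution is to weigh such an estimate against the saving in penalty, in a norm that serves both regularizers.

Several papers establish finite-width optima for related objectives. Bach (2017) applies Carathéodory's theorem to shallow networks. Jacot et al. (2022), Shenouda et al. (2024) and Ongie & Parhi (2026) treat weight decay with homogeneous nonlinearities. Bartolucci et al. (2024) and Nakhleh & Nowak (2026) allow more general nonlinearities and penalize variation norms. These are representer theorems, which control the width through the number of datapoints. By proposition 1, the fan-in case of theorem 1 admits no such control.

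## 5 Conclusion

We proved that nonparametric networks have a global minimum by removing one unit at a time. Differentiability is not needed, and Lipschitz continuity on bounded sets suffices. The width bound is also explicit. Suppose the nonlinearities are 1-Lipschitz and, in the chosen norm, the error is $M$-Lipschitz and the inputs have size at most $S_0$. If the zero network has error $B$, then

$$\max\Big\{1,\ \big(MS_0B^{L-1}/\lambda^L\big)^p\Big\}$$

units per hidden layer suffice, whatever the number of datapoints.

## 6 Appendix

### 6.1 Proof of theorem 1

We prove the theorem in the following form.

**Theorem 1.** *Let $L,d_0,d_L$ be positive integers, $D\subset\mathbb R^{d_0}\times Y$ a finite non-empty dataset, $\lambda>0$ and $1\le p<\infty$. Suppose that*

- *each $\sigma_l:\mathbb R\to\mathbb R$ is Lipschitz on bounded sets and satisfies $\sigma_l(0)=0$;*
- *each $e(\cdot,y):\mathbb R^{d_L}\to\mathbb R$ is Lipschitz on bounded sets and non-negative.*

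*Then, for either norm in (2), the objective (1) attains a global minimum over all $(\mathbf d,\mathbf W)$.*

The hypotheses of Philipp & Carbonell imply ours:

- They assume $|\sigma_l(s)|\le b_{1,l}(S)|s|$ on $[-S,S]$, which gives $\sigma_l(0)=0$. They also assume that both one-sided derivatives exist and are bounded in absolute value by $b_{2,l}(S)$ on $[-S,S]$. Then $\sigma_l$ is continuous. As in Rolle's theorem, $\sigma_l$ minus any of its chords has an interior extremum, where the slope of the chord lies between the two one-sided derivatives. So $b_{2,l}(S)$ is a Lipschitz constant on $[-S,S]$.
- They assume that $e(\cdot,y)$ is non-negative and differentiable, with gradient bounded on each sublevel set. By continuity, every closed ball lies in a sublevel set, so the mean value theorem gives a Lipschitz constant on the ball.

Fix one of the two norms. We apply it to matrices of every shape, including rows, columns and scalars. It is non-decreasing in the absolute value of each entry, and $|A(i,j)|\le\|A\|$.

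**Lemma 1.** *Let $U$ have columns $u_1,\dots,u_d$ and let $V$ have rows $v_1,\dots,v_d$. Let $\Delta_j\ge0$ be the decrease in $\|U\|+\|V\|$ when $u_j$ and $v_j$ are set to zero.*

*(a) $\|UV\|\le\|U\|\,\|V\|$.*

*(b) If $\|U\|,\|V\|\le R$, then $\|u_j\|\,\|v_j\|\le Rd^{-1/p}\Delta_j$ for some $j$.*

*Proof.* Replacing $(U,V)$ by $(V^T,U^T)$ exchanges the statements for the two norms, so we may assume $\|\cdot\|=\|\cdot\|_{in}$.

(a) Column $k$ of $UV$ is $\sum_ju_jV(j,k)$. Therefore

$$\|UV\|\le\sum_{j,k}\|u_j\|_p\,|V(j,k)|\le\sum_{j,k}\|u_j\|_p\,\|V(\cdot,k)\|_p=\|U\|\,\|V\|.$$

(b) The columns of $v_j$ are single entries, so $\|v_j\|=\sum_k|V(j,k)|$. By Hölder's inequality,

$$\sum_j\|v_j\|=\sum_k\|V(\cdot,k)\|_1\le d^{1-1/p}\,\|V\|.$$

Hence $\|v_j\|\le Rd^{-1/p}$ for some $j$. Also $\|u_j\|\le\Delta_j$, because $\|U\|$ drops by exactly $\|u_j\|$ and $\|V\|$ does not grow. ∎

**Lemma 2.** *For each $R>0$ there is a constant $C\ge0$, independent of the hidden widths, with the following property. If $\|W_k\|\le R$ for all $k$, then setting the fan-in $u$ and the fan-out $v$ of a hidden unit to zero changes the error on each datapoint by at most $C\|u\|\|v\|$.*

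*Proof.* Let $S_0=\max_{(x,y)\in D}\|x\|$. For $k=1,\dots,L$, let $K_k$ be a Lipschitz constant of $\sigma_k$ on $[-RS_{k-1},RS_{k-1}]$ and put $S_k=K_kRS_{k-1}$. Comparing entries, we have for row vectors of any length

$$\|\sigma_k(z)-\sigma_k(z')\|\le K_k\|z-z'\|\qquad\text{whenever }\|z\|,\|z'\|\le RS_{k-1}.\tag{3}$$

Fix a datapoint. By induction, lemma 1(a) and (3) with $z'=0$ give $\|z_k\|\le RS_{k-1}$ and $\|x_k\|\le S_k$. The same bounds hold for the modified network, whose values we mark with a prime.

Let the unit lie in layer $l$. The modification removes its contribution to layer $l+1$, so $z_{l+1}-z'_{l+1}=\sigma_l(x_{l-1}u)\,v$. Then

$$
\begin{aligned}
\|x_L-x'_L\|&\le K_{l+1}\cdots K_L\,R^{L-l-1}\,|\sigma_l(x_{l-1}u)|\,\|v\|\\
&\le K_{l}\cdots K_L\,R^{L-l-1}\,S_{l-1}\,\|u\|\,\|v\|\\
&=K_1\cdots K_L\,R^{L-2}\,S_0\,\|u\|\,\|v\|.
\end{aligned}
$$

The three lines are justified as follows:

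1. Apply (3) and lemma 1(a) alternately. The matrices $W_{l+2},\dots,W_L$ are unchanged.
2. Use $\sigma_l(0)=0$ and $|x_{l-1}u|\le S_{l-1}\|u\|\le RS_{l-1}$.
3. Expand $S_{l-1}$.

Finally, let $M$ be a common Lipschitz constant of the finitely many functions $e(\cdot,y)$, $(x,y)\in D$, on the ball of radius $S_L$ in $(\mathbb R^{d_L},\|\cdot\|)$. We can take $C=MK_1\cdots K_LR^{L-2}S_0$. ∎

*Proof of theorem 1.* Let $B$ be the value of $E$ at the *zero network*, which has hidden widths 1 and all weights zero. If $B=0$, this network is a global minimizer. Otherwise, put $R=B/\lambda$, take $C$ from lemma 2 and let

$$T=\max\{1,(CR/\lambda)^p\}.$$

Consider any network with $E\le B$. Since $e\ge0$, it satisfies $\|W_k\|\le R$ for all $k$. Suppose a hidden layer has width $d_l>T$. Choose $j$ by applying lemma 1(b) to $(W_l,W_{l+1})$, and set the fan-in and fan-out of unit $j$ to zero. By lemma 2, the new value of $E$ minus the old one is at most

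$$C\|u_j\|\|v_j\|-\lambda\Delta_j\ \le\ \big(CR\,d_l^{-1/p}-\lambda\big)\Delta_j\ \le\ 0.$$

Deleting the zeroed unit changes neither the output nor the penalty. The smaller network still has $E\le B$, so we can repeat this step until all hidden widths are at most $T$.

Let $\mathcal K$ be the set of networks with hidden widths at most $T$ and $\|W_k\|\le R$ for all $k$. We have shown that every network with $E\le B$ is matched or beaten by a member of $\mathcal K$. Every other network is beaten by the zero network, which lies in $\mathcal K$. Since $\mathcal K$ is a finite union of compact sets, on each of which $E$ is continuous, $E$ has a minimum on $\mathcal K$. This minimum is global. ∎

### 6.2 Proof of proposition 1

*Proof.* The fan-ins $u_j$ and fan-outs $v_j$ are now scalars. Writing $m=\sum_jv_j\tanh u_j$ for the output, we have

$$E=(y-m)^2+\sum_j|u_j|+\|v\|_p .$$

Fix $d$ and let $c=d^{1/p-1}$. A network of width at most $d$ has $|m|\le\|v\|_1\le\|v\|_p/c$, and therefore

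$$E\ge(y-m)^2+cm\ge cy-c^2/4.$$

Since $p>1$, we can choose $k$ with $c'=k^{1/p-1}/\tanh1<c$. For $y>0$, the network of width $k$ with $u_j=1$ and $v_j=y/(k\tanh1)$ has $E=k+c'y$. For all sufficiently large $y$, this is less than $cy-c^2/4$, so no global minimizer has width at most $d$. ∎
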